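\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\crm}{\tilde\mu}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\by}{{\bm y}}
\newcommand{\bY}{{\bm Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CRM}{\mathrm{CRM}}

\title{\bf One Derivative per Observation:\\ a Short Proof of the Posterior Characterization\\ for Hierarchical Mixture Hazards\\ with Competing Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

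\begin{document}
\maketitle

\begin{abstract}
\noindent Del Sole, Lijoi and Pr\"unster (2026) model competing risks through kernel mixtures of hierarchical completely random measures. Their main theorem gives the posterior law of these measures, conditionally on the data, the latent locations and a latent nested partition. We give a short proof of this theorem under the assumptions that define their model. The proof is an induction on the sample size for a single explicit functional. Survival up to a given time shifts the argument of the functional, and an event differentiates it once. The three terms of the derivative are the three ways of adding an observation to the nested partition. The same induction gives the marginal law, the predictive law behind the prediction curves, and the estimates of the survival and incidence functions. Beyond the Laplace functional of a completely random measure, the argument uses only one-variable calculus and elementary measure theory.
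\end{abstract}

\section{Introduction}

In a competing risks study, each subject contributes a survival time and one of $D$ possible causes of failure. A Bayesian analysis therefore needs a prior on $D$ hazard rates, preferably one that lets the causes share information. \citet{dlp} mix a kernel against hierarchical completely random measures (CRMs), building on the mixture hazards of \citet{dykstra} and \citet{loweng} and on the hierarchy of \citet{clp}. Their central result, Theorem~7, shows that the hierarchy survives conditioning: each level becomes an exponentially tilted CRM plus finitely many jumps at fixed locations. This paper gives a simpler proof of that result.

\subsection{Approaches to posterior characterizations}

The proof in \citet{dlp} follows the method of \citet{jlp}. A technical lemma encloses the latent values in small balls, differentiates a Laplace transform as many times as each value is repeated, and extracts the leading term as the balls shrink. The likelihood is rearranged along the nested partition, and the lemma is applied at both levels to obtain the marginal law. It is applied again for the posterior of the root, and once more for the lower level. The predictive law and the posterior estimates take further computations.

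A second approach is the Poisson partition calculus of \citet{james}. His Proposition~2.3 can replace the technical lemma at each level, and this is the shortest route through earlier results that we know. That proposition, however, already contains the single-level problem. It rests on the Palm formula, on an extension of that formula to $n$ points with ties, and on an exponential change of measure.

A third approach thins a Poisson process into observed and unobserved atoms. \citet{broderick} use it to update a CRM one observation at a time, and \citet{phibp} use it for hierarchical CRMs with Poisson counts. These results concern count data with a fixed exposure. In survival data the exposure depends on the observations, so a further comparison of likelihoods would be needed.

\subsection{A sequential argument}

We do not treat the two levels separately. Instead we follow their joint Laplace functional, without normalizing it, as the observations arrive. An observation multiplies the likelihood by a survival factor and a hazard factor. The first is the exponential of a linear functional of the random measure, so it shifts the argument of the Laplace functional. The second is linear, so it is produced by one directional derivative.

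It is thus enough to exhibit a family of functionals that contains the prior and is closed under these two operations. The family is \eqref{eq:W}, and closure under differentiation is the product rule. No shrinking neighbourhood, higher derivative, Palm formula or change of measure is needed, and the likelihood is never rearranged. The marginal, predictive and posterior laws all come from this one induction.

Several ingredients are borrowed. The diffuse marks, and all the statements in Sections~\ref{sec:marginal} and~\ref{sec:posterior}, are due to \citet{dlp}. The composition of Laplace exponents in the prior is the usual subordination formula; see \citet[Theorem~2.3]{catalano}. Bayesian updating by differentiation of a generating functional is standard in multi-target tracking \citep{mahler}, where \citet{williams} proves conjugacy by induction in this way. The fact that one more derivative turns partitions of $n$ points into partitions of $n+1$ points underlies the inductive proof of Fa\`a di Bruno's formula, which \citet{clark} apply to hierarchical point processes. Finally, our reference measure \eqref{eq:m} is a two-level version of the one in \citet[Proposition~2.2]{james}. The contribution here is the reduction of the whole hierarchical analysis to one first-order identity, Lemma~\ref{lem:derivative}.

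\subsection{Outline}

Section~\ref{sec:model} specifies the model. Section~\ref{sec:marginal} states the marginal and predictive laws, and Section~\ref{sec:posterior} states the main theorem and the resulting estimates. Complete proofs are in Sections~\ref{sec:lemmas} and~\ref{sec:proofs}, after the references. The separate results of \citet{dlp} on properness and consistency are not considered.

\section{Mixture hazards and prior specification}
\label{sec:model}

\subsection{The hierarchical prior}

Let $\Lambda_0$ be a $\sigma$-finite diffuse measure on a Polish space $\X$. Let $\rho$ and $\rho_0$ be nonzero measures on $(0,\infty)$ that integrate $\min(s,1)$. Writing $\CRM(\nu)$ for the law of a CRM with L\'evy intensity $\nu$, the prior is
\[
\crm_0\sim\CRM\big(\rho_0(ds)\Lambda_0(dx)\big),\qquad
\crm_1,\dots,\crm_D\mid\crm_0\overset{\rm iid}{\sim}\CRM\big(\rho(ds)\crm_0(dx)\big).
\]
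We abbreviate $\int f\,d\mu$ to $\mu(f)$. Let $k(t;x)\ge0$ be a measurable kernel such that $L_t(x)=\int_0^tk(s;x)\,ds$ is finite for all $t$ and $x$. The hazard rate of cause $\ell$ is $\crm_\ell(k(t;\cdot))$, so the survival and incidence functions are
\[
\tilde S(t)=\exp\Big(-\sum_{\ell=1}^D\crm_\ell(L_t)\Big),\qquad
\tilde f_\ell(t)=\tilde S(t)\int_\X k(t;x)\,\crm_\ell(dx).
\]
Given the random measures, the pairs $(T_i,\Delta_i)$ of times and causes are iid with density $(t,\ell)\mapsto\tilde f_\ell(t)$. For this to be a probability density, we require $\tilde S(t)\to0$ a.s.\ as $t\to\infty$. These assumptions hold throughout, and there are no others. In particular, the kernel need not be continuous and the random measures need not have finite means.

For $v\ge0$ and integers $q\ge1$, put
\[
\psi(v)=\int(1-e^{-vs})\,\rho(ds)\in[0,\infty),\qquad
\tau(q;v)=\int s^qe^{-vs}\,\rho(ds)\in(0,\infty],
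\]
and define $\psi_0$ and $\tau_0$ in the same way from $\rho_0$.

\subsection{Marks and latent variables}

As in \citet{dlp}, each jump at the lower level receives an independent mark from a diffuse probability measure $H$ on $[0,1]$. We treat the cause as part of the mark, so that the $D$ measures become one. Let $\A=\{1,\dots,D\}\times[0,1]$, and let $G$ be the product of counting measure and $H$. Thus $G$ is diffuse and has mass $D$. On $\Y=\A\times\X$, with points $y=(a,x)$, take
\[
\crm\mid\crm_0\sim\CRM\big(\rho(ds)\,G(da)\,\crm_0(dx)\big),\qquad
\crm_\ell(dx)=\crm(\{\ell\}\times[0,1]\times dx).
\]
Functions on $\X$ are also regarded as functions on $\Y$. The cause, latent mark and latent location of subject $i$ form a point $Y_i=(\Delta_i,Z_i,X_i)$ of $\Y$, and the augmented model is
\begin{equation}\label{eq:model}
(T_i,Y_i)\mid\crm_0,\crm\ \overset{\rm iid}{\sim}\ k(t;x)\,e^{-\crm(L_t)}\,\crm(dy)\,dt .
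\end{equation}

\section{Nested partitions and predictive structure}
\label{sec:marginal}

Let $X_1^*,\dots,X_J^*$ be the distinct values among $X_1,\dots,X_n$. The subjects with cause $\ell$ and location $X_j^*$ carry $r_{\ell j}\ge0$ distinct marks $Z^*_{\ell jh}$, with multiplicities $q_{\ell jh}$. Distinct values are listed in order of appearance. Set
\[
r_j=\sum_{\ell=1}^Dr_{\ell j},\qquad K_n=L_{T_1}+\dots+L_{T_n}.
\]
Write $\F_n^*=(T_i,Y_i)_{i\le n}$. Let $\F_n$ consist of the times, the causes, the locations and the nested partition just described. It omits only the numerical values of the marks.

\begin{theorem}[Theorem 5 of \citealp{dlp}]\label{thm:marginal}
For given causes and nested partition, the law of $\F_n^*$ has density
\[
e^{-\int_\X\psi_0(D\psi(K_n))\,d\Lambda_0}\ \prod_{i=1}^nk(T_i;X_i)\
\prod_{j=1}^J\tau_0\big(r_j;D\psi(K_n(X_j^*))\big)\
\prod_{\ell,j,h}\tau\big(q_{\ell jh};K_n(X_j^*)\big)
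\]
with respect to $\prod_idT_i\,\prod_j\Lambda_0(dX_j^*)\,\prod_{\ell,j,h}H(dZ^*_{\ell jh})$.
\end{theorem}

Prediction curves are based on the law of the next cause given the next survival time.

\begin{theorem}[Theorem 6 of \citealp{dlp}]\label{thm:predictive}
As a function of $\ell$, the probability $\Prob(\Delta_{n+1}=\ell\mid T_{n+1}=t,\F_n)$ is proportional to
\begin{align*}
w_\ell(t)={}&\sum_{j=1}^Jk(t;X_j^*)\sum_{h=1}^{r_{\ell j}}
\frac{\tau(q_{\ell jh}+1;K_{n+1}(X_j^*))}{\tau(q_{\ell jh};K_{n+1}(X_j^*))}\\
&+\sum_{j=1}^Jk(t;X_j^*)\,\tau(1;K_{n+1}(X_j^*))\,
\frac{\tau_0(r_j+1;D\psi(K_{n+1}(X_j^*)))}{\tau_0(r_j;D\psi(K_{n+1}(X_j^*)))}\\
&+\int_\X k(t;x)\,\tau(1;K_{n+1}(x))\,\tau_0\big(1;D\psi(K_{n+1}(x))\big)\,\Lambda_0(dx),
\end{align*}
where $K_{n+1}=K_n+L_t$.
\end{theorem}

The three lines correspond to an old mark, a new mark at an old location, and a new location. In the proof they are the derivatives of the three kinds of factor in \eqref{eq:W}.

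\section{Posterior analysis}
\label{sec:posterior}

\subsection{The general characterization}

We can now state the main theorem. The proof also shows that its normalizing constants are a.s.\ finite and positive.

\begin{theorem}[Theorem 7 of \citealp{dlp}]\label{thm:posterior}
Under the model of Section~\ref{sec:model}, the conditional law of $(\crm_0,\crm_1,\dots,\crm_D)$ given $\F_n$ is the law of $(\crm_0^+,\crm_1^+,\dots,\crm_D^+)$, constructed as follows.
\begin{itemize}
\item[\rm(a)] At the root,
\[
\crm_0^+=\crm_0^*+\sum_{j=1}^JV_j\,\delta_{X_j^*},\qquad
\crm_0^*\sim\CRM\big(e^{-D\psi(K_n(x))s}\rho_0(ds)\Lambda_0(dx)\big).
\]
Here $\crm_0^*,V_1,\dots,V_J$ are independent, and the law of $V_j$ is proportional to $s^{r_j}e^{-D\psi(K_n(X_j^*))s}\rho_0(ds)$.
\item[\rm(b)] Given $\crm_0^+$, for $\ell=1,\dots,D$,
\[
\crm_\ell^+=\crm_\ell^*+\sum_{j=1}^J\sum_{h=1}^{r_{\ell j}}S_{\ell jh}\,\delta_{X_j^*},\qquad
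\crm_\ell^*\sim\CRM\big(e^{-K_n(x)s}\rho(ds)\crm_0^+(dx)\big).
\]
Here all the $\crm_\ell^*$ and $S_{\ell jh}$ are conditionally independent, and the law of $S_{\ell jh}$ is proportional to $s^{q_{\ell jh}}e^{-K_n(X_j^*)s}\rho(ds)$.
\end{itemize}
\end{theorem}

\subsection{Estimates of the survival and incidence functions}

The posterior means are by-products of the same argument.

\begin{proposition}[Propositions 8 and 9 of \citealp{dlp}]\label{prop:estimates}
For each $t\ge0$, with $K_{n+1}=K_n+L_t$, almost surely
\begin{multline*}
\E[\tilde S(t)\mid\F_n]=
\exp\Big(-\int_\X\big\{\psi_0(D\psi(K_{n+1}))-\psi_0(D\psi(K_n))\big\}\,d\Lambda_0\Big)\\
\times\prod_{j=1}^J\frac{\tau_0(r_j;D\psi(K_{n+1}(X_j^*)))}{\tau_0(r_j;D\psi(K_n(X_j^*)))}\
\prod_{\ell,j,h}\frac{\tau(q_{\ell jh};K_{n+1}(X_j^*))}{\tau(q_{\ell jh};K_n(X_j^*))},
\end{multline*}
and $\E[\tilde f_\ell(t)\mid\F_n]=\E[\tilde S(t)\mid\F_n]\,w_\ell(t)$ for every $\ell$.
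\end{proposition}

\citet{dlp} write these formulas through the tilted L\'evy measures. The two forms agree because tilting $\rho$ by $e^{-cs}$ turns $\psi(v)$ into $\psi(c+v)-\psi(c)$ and $\tau(q;v)$ into $\tau(q;c+v)$, and likewise for $\rho_0$.

\clearpage
\appendix
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}{\Large Supplementary Material}\end{center}

\section{Laplace functionals}
\label{sec:lemmas}

A measure $\xi\sim\CRM(\nu)$ has the form $\xi(dy)=\int s\,N(ds,dy)$, where $N$ is a Poisson random measure with intensity $\nu$. For every measurable $f\ge0$,
\begin{equation}\label{eq:laplace}
\E\,e^{-\xi(f)}=\exp\Big(-\int(1-e^{-sf(y)})\,\nu(ds,dy)\Big);
\end{equation}
see \citet[Section~3.2]{kingman}. We also use the fact that the joint law of random measures is determined by their joint Laplace functional on simple functions. This is the uniqueness theorem for multivariate Laplace transforms. Throughout, $0\cdot\infty=0$.

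A \emph{test pair} consists of measurable functions $f:\Y\to[0,\infty)$ and $g:\X\to[0,\infty)$ with $\sup_af(a,x)<\infty$ for each $x$. For such a pair, put
\[
u(x)=u_{f,g}(x)=g(x)+\int_\A\psi(f(a,x))\,G(da)<\infty .
\]
For $\by=(y_1,\dots,y_n)\in\Y^n$, let $\mathcal Y$ be the set of its distinct entries and $\mathcal X$ the set of their locations. Let $q_y$ be the multiplicity of $y$ in $\by$, and $r_x$ the number of points of $\mathcal Y$ with location $x$. Define
\begin{equation}\label{eq:W}
W_\by(f,g)=\exp\Big(-\int_\X\psi_0(u)\,d\Lambda_0\Big)\
\prod_{x\in\mathcal X}\tau_0(r_x;u(x))\ \prod_{y\in\mathcal Y}\tau(q_y;f(y)).
\end{equation}
This quantity is nonincreasing in $f$ and $g$. It vanishes exactly when the integral is infinite, a condition that does not involve $\by$.

If $0<W_\by(f,g)<\infty$, appending a point $y=(a,x)$ to $\by$ gives
\begin{equation}\label{eq:cases}
\frac{W_{(\by,y)}(f,g)}{W_\by(f,g)}=
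\begin{cases}
\tau(q_y+1;f(y))\big/\tau(q_y;f(y)), & y\in\mathcal Y,\\[3pt]
\tau(1;f(y))\,\tau_0(r_x+1;u(x))\big/\tau_0(r_x;u(x)), & y\notin\mathcal Y,\ x\in\mathcal X,\\[3pt]
\tau(1;f(y))\,\tau_0(1;u(x)), & x\notin\mathcal X.
\end{cases}
\end{equation}
Since $G$ and $\Lambda_0$ are diffuse, the three terms of the measure
\begin{equation}\label{eq:m}
m_\by=\sum_{y\in\mathcal Y}\delta_y+\sum_{x\in\mathcal X}G\otimes\delta_x+G\otimes\Lambda_0
\end{equation}
are concentrated on these three cases, in the same order.

\subsection{Two preliminary lemmas}

The first lemma recognizes ratios of $W$ as Laplace functionals. Let $K:\X\to[0,\infty)$ be measurable, so that $u_{K,0}=D\psi(K)$, and suppose that $0<W_\by(K,0)<\infty$. Let $P_{K,\by}$ be the joint law of
\begin{align*}
\crm_0^+&=\crm_0^*+\sum_{x\in\mathcal X}V_x\delta_x,&
\crm_0^*&\sim\CRM\big(e^{-D\psi(K(x))s}\rho_0(ds)\Lambda_0(dx)\big),\\
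\crm^+&=\crm^*+\sum_{y\in\mathcal Y}S_y\delta_y,&
\crm^*\mid\crm_0^+&\sim\CRM\big(e^{-K(x)s}\rho(ds)G(da)\crm_0^+(dx)\big).
\end{align*}
The laws of $V_x$ and $S_y$ are proportional to $s^{r_x}e^{-D\psi(K(x))s}\rho_0(ds)$ and $s^{q_y}e^{-K(y)s}\rho(ds)$. Their normalizing constants are factors of $W_\by(K,0)$, hence finite and positive. The summands in the first line are independent, and the $S_y$ are independent of each other and of $(\crm_0^+,\crm^*)$. The prior is the case where $K=0$ and $\by$ is empty.

\begin{lemma}\label{lem:ratio}
Under $P_{K,\by}$, every test pair satisfies
\[
\E\,e^{-\crm^+(f)-\crm_0^+(g)}=W_\by(K+f,g)\big/W_\by(K,0).
\]
\end{lemma}

\begin{proof}
We have $\int(1-e^{-vs})e^{-cs}\rho(ds)=\psi(c+v)-\psi(c)$. Also, the law proportional to $s^qe^{-cs}\rho(ds)$ has Laplace transform $v\mapsto\tau(q;c+v)/\tau(q;c)$. Hence, by \eqref{eq:laplace},
\[
\E\big[e^{-\crm^+(f)-\crm_0^+(g)}\mid\crm_0^+\big]
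=e^{-\crm_0^+(u_{K+f,g}-u_{K,0})}\prod_{y\in\mathcal Y}\frac{\tau(q_y;K(y)+f(y))}{\tau(q_y;K(y))}.
\]
Now take expectations. The same two facts for $\rho_0$, with $c=u_{K,0}(x)$ and $c+v=u_{K+f,g}(x)$, give the remaining factors.
\end{proof}

The second lemma says that differentiating $W$ appends a point.

\begin{lemma}\label{lem:derivative}
Let $(f,g)$ be a test pair with $W_\by(f,g)<\infty$. Let $A\subseteq\A\times B$ be measurable, where $\Lambda_0(B)<\infty$. Then, as $\eps\downarrow0$,
\[
\frac{W_\by(f,g)-W_\by(f+\eps\ind_A,g)}{\eps}\ \uparrow\ \int_AW_{(\by,y)}(f,g)\,m_\by(dy).
\]
\end{lemma}

\begin{proof}
If $W_\by(f,g)=0$, both sides vanish. So assume that every factor in \eqref{eq:W} is finite and positive. Write $W(\eps)$ and $u^\eps$ for $W_\by$ and $u$ evaluated at $(f+\eps\ind_A,g)$, and use a dot for the right derivative at $\eps=0$. We have $\psi'=\tau(1;\cdot)$ and $\tau(q;\cdot)'=-\tau(q+1;\cdot)$, and likewise at the root. The chain and product rules therefore give
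\[
\dot u(x)=\int_\A\ind_A(a,x)\,\tau(1;f(a,x))\,G(da)
\]
and
\[
-\frac{\dot W}{W(0)}=
\sum_{y\in\mathcal Y\cap A}\frac{\tau(q_y+1;f(y))}{\tau(q_y;f(y))}
+\sum_{x\in\mathcal X}\frac{\tau_0(r_x+1;u(x))}{\tau_0(r_x;u(x))}\,\dot u(x)
+\int_\X\tau_0(1;u)\,\dot u\,d\Lambda_0 .
\]
Term by term, the right side is the integral of \eqref{eq:cases} over $A$ against \eqref{eq:m}. This is the asserted limit.

It remains to justify the differentiation, allowing infinite derivatives, and to check monotonicity. The formulas for $\psi'$ and $\tau'$ follow from $(1-e^{-\eps s})/\eps\uparrow s$. The functions $\psi$ and $\psi_0$ are increasing and concave and vanish at $0$, so they are subadditive. Consequently
\[
0\le u^\eps-u\le D\psi(\eps)\ind_B,\qquad
0\le\psi_0(u^\eps)-\psi_0(u)\le\psi_0(D\psi(\eps))\ind_B,
\]
and every factor of $W(\eps)$ is continuous at $0$. The integrands $\psi(f+\eps\ind_A)$ and $\psi_0(u^\eps)$ are nondecreasing and concave in $\eps$, so monotone convergence takes their derivatives under the integrals. In the chain rule, either $u^\eps(x)$ is constant in $\eps$ and the contribution is zero, or it is strictly increasing and both derivatives being multiplied are nonzero. Thus no indeterminate product arises. Finally, $e^{-v}$, $\tau(q;v)$ and $\tau_0(r;v)$ are decreasing and convex in $v$. Each factor of $W(\eps)$ is therefore nonnegative, nonincreasing and convex, and so is their product. Hence the difference quotient increases as $\eps\downarrow0$.
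\end{proof}

\section{Proofs}
\label{sec:proofs}

On the space of samples $(t_i,y_i)_{i\le n}$, with $y_i=(a_i,x_i)$, define by iterated integration the measure
\[
M_n=\prod_{i=1}^nk(t_i;x_i)\,m_{(y_1,\dots,y_{i-1})}(dy_i)\,dt_i .
\]
For $n=0$ this is the unit mass on the empty sample. Inside an integral against $M_n$, the symbol $K_n$ stands for $\sum_{i\le n}L_{t_i}$.

\begin{proposition}\label{prop:joint}
For every $n\ge0$, every test pair and every measurable set $C$ of samples,
\begin{equation}\label{eq:joint}
\E\big[\ind_C(\F_n^*)\,e^{-\crm(f)-\crm_0(g)}\big]=\int_CW_\by(K_n+f,g)\,dM_n .
\end{equation}
\end{proposition}

\begin{proof}
For $n=0$ this is Lemma~\ref{lem:ratio} for the prior. Assume it for $n$. Fix $t\ge0$ and a set $A$ as in Lemma~\ref{lem:derivative}. Apply \eqref{eq:joint} to $(f+L_t,g)$ and to $(f+L_t+\eps\ind_A,g)$. Both integrals are at most $1$, so the integrands are finite $M_n$-a.e. Subtract, divide by $\eps$ and let $\eps\downarrow0$. Lemma~\ref{lem:derivative} and monotone convergence on both sides give
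\begin{equation}\label{eq:step}
\E\big[\ind_C(\F_n^*)\,e^{-\crm(f)-\crm_0(g)}\,e^{-\crm(L_t)}\,\crm(A)\big]
=\int_C\int_AW_{(\by,y)}(K_n+L_t+f,g)\,m_\by(dy)\,dM_n .
\end{equation}
Both sides are measures in $A$. Since $\Lambda_0$ is $\sigma$-finite, they agree on all measurable subsets of $\Y$.

For a measurable $C'\subseteq[0,\infty)\times\Y$, integrate $k(t;x)\ind_{C'}(t,y)$ against these two measures, and then over $t$. By \eqref{eq:model} and Tonelli's theorem, the result is \eqref{eq:joint} for $n+1$ on the rectangle $C\times C'$. Finite measures that agree on rectangles are equal, which completes the induction.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:marginal}}
Taking $f=g=0$ in \eqref{eq:joint} shows that $\F_n^*$ has law $W_\by(K_n,0)\,dM_n$. Fix the causes and the nested partition. By \eqref{eq:m}, the measure $M_n$ contributes $\Lambda_0(dX_j^*)$ when a location first appears and $H(dZ^*_{\ell jh})$ when a mark first appears, while repeated values contribute unit masses. Since $u_{K_n,0}=D\psi(K_n)$, this is the stated formula. \qed

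\paragraph{Proof of Theorem~\ref{thm:posterior}}
Put $\bY=(Y_1,\dots,Y_n)$. Since $W_\by(K_n,0)$ is the density of $\F_n^*$, it is finite $M_n$-a.e., and $0<W_\bY(K_n,0)<\infty$ a.s. Where this density vanishes, so does $W_\by(K_n+f,g)$. Hence \eqref{eq:joint} reads
\begin{equation}\label{eq:conditional}
\E\big[\ind_C(\F_n^*)\,e^{-\crm(f)-\crm_0(g)}\big]
=\E\Big[\ind_C(\F_n^*)\,\frac{W_\bY(K_n+f,g)}{W_\bY(K_n,0)}\Big].
\end{equation}
By Lemma~\ref{lem:ratio}, the ratio is the Laplace functional of $P_{K_n,\bY}$. Uniqueness of Laplace functionals, applied for each $C$, shows that $P_{K_n,\bY}$ is the conditional law of $(\crm_0,\crm)$ given $\F_n^*$.

Now split $\crm^+$ by cause and integrate out the marks. Given $\crm_0^+$, the $D$ parts of $\crm^*$ live on disjoint sets, so they are independent. Each has intensity $e^{-K_n(x)s}\rho(ds)\crm_0^+(dx)$, because $H$ has mass one. This is the law described in (a) and (b). It does not involve the values of the marks, so it is also the conditional law given $\F_n$. \qed

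\paragraph{Proof of Proposition~\ref{prop:estimates} and Theorem~\ref{thm:predictive}}
Taking $(f,g)=(L_t,0)$ in \eqref{eq:conditional} gives
\[
\E[\tilde S(t)\mid\F_n^*]=R(t):=W_\bY(K_n+L_t,0)\big/W_\bY(K_n,0).
\]
Next take $f=g=0$ in \eqref{eq:step}, and integrate $k(t;x)$ over the points $y$ with cause $\ell$. By \eqref{eq:cases} and \eqref{eq:m}, the inner integral on the right becomes $W_\by(K_n+L_t,0)\,w_\ell(t)$. Dividing by the density as before gives $\E[\tilde f_\ell(t)\mid\F_n^*]=R(t)\,w_\ell(t)$. Both expressions depend only on $\F_n$, which proves Proposition~\ref{prop:estimates}. By Tonelli's theorem, $R(t)\,w_\ell(t)$ is then a conditional density of $(T_{n+1},\Delta_{n+1})$ given $\F_n$. Since $R(t)$ does not depend on $\ell$, Theorem~\ref{thm:predictive} follows. \qed

\begin{remark}
A subject who is right-censored at a fixed time $c$ contributes only the factor $e^{-\crm(L_c)}$. For such a subject, the induction step is the substitution of $f+L_c$ for $f$, with no derivative. Thus $L_c$ is added to $K_n$ and $\by$ is unchanged, which is the rule for censored data in \citet[Section~7.3]{dlp}.
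\end{remark}

\end{document}
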